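# Exact Smoothing Thresholds and Sharp Rates for the Moreau–Yosida Approximation of State-constrained Optimization Problems under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the softplus-smoothed Moreau–Yosida penalty for linear-quadratic control of random elliptic equations with almost sure state constraints. Antil, Dolgov and Onwunta proved convergence under the Slater condition when the smoothing width $\varepsilon$ and the penalty parameter $\gamma$ satisfy $\varepsilon=o(\gamma^{-1/2})$. We show that $\varepsilon=o(1/\log\gamma)$ is sufficient, and that it is necessary whenever the constraint is active. At the critical scale the method solves a problem with a shifted obstacle. Without a constraint qualification, the exact condition for convergence on all problems is $\varepsilon=\mathcal O(\gamma^{-1/2})$. For finitely many random variables we determine the worst-case control error as a function of both parameters, up to constants. We also find the smallest order of $\varepsilon$ that guarantees almost sure feasibility at finite $\gamma$.

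## 1. Introduction

### 1.1. Informal statement of results

Let $y(u)$ be the random state produced by a deterministic control $u$ on a domain $D\subset\mathbb R^d$, and let $j(u)$ be the expected cost. The problem

$$\min_{u\in\mathcal U_{ad}} j(u)\quad\text{such that}\quad y(u)\ge\psi\quad\text{almost surely}\tag{1.1}$$

is approximated in [1] by

$$\min_{u\in\mathcal U_{ad}} j(u)+\frac\gamma2\,\mathbb E\big[\|g_\varepsilon(y(u)-\psi)\|_{L^2(D)}^2\big],\qquad g_\varepsilon(s)=\varepsilon\log(1+\mathrm e^{-s/\varepsilon}).\tag{1.2}$$

Denote the solutions by $u^*$ and $u^\gamma$. Newton methods and tensor approximations both benefit from a large $\varepsilon$, so we ask how large it may be.

**Theorem 1.1 (Informal version of Theorem 3.4 and Proposition 5.1).** *Consider a linear elliptic equation and a strongly convex quadratic cost, and let $\gamma\to\infty$, $\varepsilon\to0$.*

- *Under the Slater condition, and with an active constraint, $u^\gamma\to u^*$ in $L^2(D)$ if and only if $\varepsilon\log\gamma\to0$.*
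- *If $\frac12\varepsilon\log\gamma$ tends to a number $\tau$ below the Slater margin, then $u^\gamma$ tends to the solution for the obstacle $\psi+\tau$.*
- *Without a constraint qualification, convergence holds for all feasible problems if and only if $\gamma\varepsilon^2$ stays bounded.*

**Proposition 1.2 (Informal version of Theorem 4.3 and Propositions 5.2, 5.3).** *Assume the Slater condition, bounded right-hand sides, a regular obstacle, and Lipschitz dependence on $n$ uniform random variables. Let $\varepsilon\log\gamma$ be small.*

- *The worst-case error $\|u^\gamma-u^*\|_{L^2(D)}$ has the exact order $\gamma^{-1/(2n+d+2)}+(\varepsilon\log\gamma)^{1/2}$.*
- *The control $u^\gamma$ is feasible for (1.1) once $\varepsilon\ge C\gamma^{-2/(2n+d+2)}$. No smaller order of $\varepsilon$ guarantees this.*

### 1.2. The context and existing literature

Convergence of the unsmoothed Moreau–Yosida method for almost sure state constraints is due to Gahururu, Hintermüller and Surowiec [5], who also relate it to probability constraints, and to Geiersbach and Hintermüller [7]. Computations are reported in [6], and consistency under sampling is studied in [8].

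The closest result is [1, Theorem 3.4]. Under the Slater condition it gives convergence of primal and dual variables along some sequence with $\varepsilon=o(\gamma^{-1/2})$, without a rate. The experiments in [1] use $\varepsilon=c\gamma^{-1/2}$, which that theorem does not cover. Our results justify this rule even without the Slater condition. With the Slater condition, they extend the primal and dual conclusions to all $\varepsilon=o(1/\log\gamma)$.

For deterministic problems without smoothing, rates were obtained by Hintermüller and Hinze [10] and by Hintermüller, Schiela and Wollner [11]. From [11] we take the idea of bounding the maximal violation by combining an $L^1$ bound on the multiplier with the regularity of the state. For $n=0$ and $\varepsilon=0$ our upper bound is essentially theirs. The use of Harnack's inequality to control growth near a contact point comes from the obstacle problem, see [4].

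In finite dimensions, scaled penalties of exponential type are classical [2], also for semi-infinite programs [3]. Li, Grigas and Atamtürk [12] prove errors of order $\varepsilon$ times a logarithm for the unsquared softplus penalty, and a logarithmic shift is visible in their Example 1. Tatarenko and Nedić [13] obtain feasible solutions from a smoothed penalty. The estimates in [12, 13] depend on the number of constraints, which is infinite in (1.1).

**Outline:** Section 2 fixes the setting. Section 3 proves the convergence theorem. Section 4 derives error estimates and a rule for choosing the parameters. Section 5 gives examples showing that the conditions and estimates are sharp. Discretization errors and nonlinear state equations are not considered.

## 2. Problem Formulation

### 2.1. Notation and spaces

Let $D\subset\mathbb R^d$, $d\le3$, be a bounded domain that is a convex polyhedron or of class $C^{1,1}$. Then $H^2(D)$ embeds in $C^{0,1/2}(\overline D)$. Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space. On $\Xi=\Omega\times D$ we use the product $\pi$ of $\mathbb P$ and the Lebesgue measure, and unmarked integrals are taken over $\Xi$ with respect to $\pi$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(D)$, $\mathcal N_K$ for the normal cone of a convex set $K$, and $s_\pm=\max\{\pm s,0\}$.

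### 2.2. The random elliptic equation

The state solves, almost surely,

$$-\nabla\cdot(A\nabla y)=Bu+f\ \text{ in }D,\qquad y=0\ \text{ on }\partial D.\tag{2.1}$$

**Assumption 2.1.** The coefficient $A\in L^\infty_{\mathbb P}(\Omega;C^{0,1}(\overline D))$ satisfies $0<\underline A\le A\le\overline A$. Moreover, $f\in L^\infty_{\mathbb P}(\Omega;L^2(D))$ and $B\in L^\infty_{\mathbb P}(\Omega;\mathcal L(L^2(D)))$.

By [5, Corollary 1], as recalled in [1, Section 2.2], we have $y=Su+y_f$. Here $S$ is bounded and linear from $L^2(D)$ to $L^\infty_{\mathbb P}(\Omega;H_0^1(D)\cap H^2(D))$, and $y_f$ belongs to the latter space.

### 2.3. Risk-neutral optimization of a quadratic cost

**Assumption 2.2.**

- (Controls) The set $\mathcal U_{ad}\subset L^2(D)$ is convex, closed and bounded.
- (Cost) With $T\in\mathcal L(L^2(D))$, $y_d\in L^2(D)$ and $\alpha>0$,
$$j(u)=\tfrac12\mathbb E\big[\|T(Su+y_f)-y_d\|^2\big]+\tfrac\alpha2\|u\|^2.$$
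- (Feasibility) The obstacle satisfies $\psi\in L^\infty_\pi(\Xi)$, and the slack $r(u):=Su+y_f-\psi$ is nonnegative $\pi$-a.e. for some $u\in\mathcal U_{ad}$.

The restrictions $\alpha>0$ and $d\le3$ are implicit in [1]. The proof of strong convergence there divides by $\alpha$, and the multiplier limit uses continuity of $H^2$ functions.

The map $r:L^2(D)\to L^\infty_\pi(\Xi)$ is affine and continuous. For $\tau\ge0$ consider

$$\min\{j(u):u\in\mathcal U_{ad},\ r(u)\ge\tau\ \ \pi\text{-a.e.}\}.\tag{2.2}$$

When (2.2) is feasible it has a unique solution $u^*_\tau$, and $u^*=u_0^*$. We put $V=\sup_{\mathcal U_{ad}}j-\inf_{\mathcal U_{ad}}j<\infty$ and record that

$$j(w)\ge j(u)+(\nabla j(u),w-u)+\tfrac\alpha2\|w-u\|^2.\tag{2.3}$$

**Lemma 2.3.** *Let (2.2) be feasible and $u_k\in\mathcal U_{ad}$. If $(\tau-r(u_k))_+\to0$ in measure and $\limsup j(u_k)\le j(u^*_\tau)$, then $u_k\to u^*_\tau$ in $L^2(D)$.*

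*Proof.* The slacks are uniformly bounded, so $\int(\tau-r(u_k))_+\to0$. This functional of $u$ and the cost $j$ are convex and continuous, hence weakly lower semicontinuous. Every weak cluster point of $(u_k)$ therefore solves (2.2), so $u_k\rightharpoonup u^*_\tau$. Now apply (2.3) with $u=u^*_\tau$ and $w=u_k$. ∎

## 3. Smoothed Moreau–Yosida approximation

Let $\gamma>1$ and $\varepsilon\ge0$, where $g_0(s)=s_-$. Define

$$\Phi(s)=\frac\gamma2g_\varepsilon(s)^2,\qquad m(s)=-\Phi'(s),\qquad \tau_\gamma=\frac12\varepsilon\log\gamma .$$

Problem (1.2) is the minimization of $j(u)+\int\Phi(r(u))$ over $\mathcal U_{ad}$. The next lemma shows that $\tau_\gamma$ is the level of slack above which the penalty is negligible.

**Lemma 3.1.** *The function $\Phi$ is convex, nonincreasing and $C^1$, so $m$ is nonnegative and nonincreasing. Furthermore:*

*(a) For all $s$, we have $\Phi(s)\ge\frac\gamma2s_-^2$ and $\frac\gamma2s_-\le m(s)\le\gamma(s_-+\varepsilon)$. Also, $m(s)\le\gamma t\,\mathrm e^{-s/t}$ for every positive $t\ge\varepsilon$.*

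*(b) If $\varepsilon>0$ and $s\ge0$, then*
$$\tfrac14\gamma\varepsilon\,\mathrm e^{-2s/\varepsilon}\le m(s)\le\gamma\varepsilon\,\mathrm e^{-2s/\varepsilon},\qquad \tfrac18\gamma\varepsilon^2\mathrm e^{-2s/\varepsilon}\le\Phi(s)\le\tfrac12\gamma\varepsilon^2\mathrm e^{-2s/\varepsilon}.$$

*(c) If $s\ge\tau_\gamma$, then $m(s)\le\varepsilon$, $\Phi(s)\le\varepsilon^2$ and $(s-\tau_\gamma)m(s)\le\varepsilon^2$.*

*(d) If $\varepsilon>0$ and $t\ge0$, then $m(s+t)\ge\mathrm e^{-2t/\varepsilon}m(s)$ for all $s$.*

*Proof.* For $\varepsilon=0$ we have $m=\gamma s_-$, and the claims are immediate. For $\varepsilon>0$ put $z=\mathrm e^{-s/\varepsilon}$. Then

$$m(s)=\gamma\varepsilon\,\frac z{1+z}\,\log(1+z),$$

which is positive and increasing in $z$.

The identity $g_\varepsilon(s)=s_-+\varepsilon\log(1+\mathrm e^{-|s|/\varepsilon})$ shows that $s_-\le g_\varepsilon\le s_-+\varepsilon$ and that $g_\varepsilon\le g_t\le t\,\mathrm e^{-s/t}$. We have $m\le\gamma g_\varepsilon$ everywhere and $m\ge\gamma g_\varepsilon/2$ for $s\le0$, so (a) follows.

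For $z\le1$, both $z/(1+z)$ and $\log(1+z)$ lie in $[z/2,z]$, which gives (b). Part (c) follows from (b) and $\gamma\mathrm e^{-2s/\varepsilon}=\mathrm e^{-2(s-\tau_\gamma)/\varepsilon}$. Finally, both functions of $z$ are concave and vanish at zero. Each therefore satisfies $F(\theta z)\ge\theta F(z)$ for $\theta=\mathrm e^{-t/\varepsilon}$, which gives (d). ∎

### 3.1. Exact conditions for strong convergence

The following assumptions are used only where stated.

**Assumption 3.2 (Constraint qualifications).**

- (Slater) There are $v\in\mathcal U_{ad}$ and $\delta>0$ with $r(v)\ge\delta$ $\pi$-a.e.
- (Order $\beta>0$) There are $v\in\mathcal U_{ad}$ and $C_\beta$ with $\pi(r(v)\le t)\le C_\beta t^\beta$ for all $t>0$.

The second condition is weaker. It holds with $\beta=1$ if $r(v)\ge c\operatorname{dist}(x,\partial D)$, and so it admits obstacles that vanish on $\partial D$.

**Assumption 3.3 (Parametric regularity).** The sample space is a compact metric space, $\mathcal F$ contains its Borel sets, and $\psi$ is continuous on $\overline\Xi=\Omega\times\overline D$. The map $u\mapsto Su+y_f$ is continuous from $L^2(D)$ to $C(\Omega;H_0^1(D)\cap H^2(D))$.

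Problem (1.2) has a unique solution $u^\gamma$; its dependence on $\varepsilon$ is suppressed in the notation. Let $r^\gamma=r(u^\gamma)$, and let $S^*$ be the adjoint of $S:L^2(D)\to L^2_\pi(\Xi)$. The solution is characterized by

$$\nabla j(u^\gamma)-S^*\mu^\gamma+\eta^\gamma=0,\qquad \mu^\gamma=m(r^\gamma)\ge0,\qquad\eta^\gamma\in\mathcal N_{\mathcal U_{ad}}(u^\gamma).\tag{3.1}$$

Our multiplier has the opposite sign to that of [1]. The averaged adjoint state $\mathbb E[B^*\lambda^\gamma]$ of [1] equals $\Lambda^\gamma:=-\alpha u^\gamma-\eta^\gamma$. Objects belonging to a parameter pair $(\gamma_k,\varepsilon_k)$ carry the subscript $k$.

**Theorem 3.4.** *Let Assumptions 2.1 and 2.2 hold, and let $\gamma_k\to\infty$ and $0\le\varepsilon_k\to0$.*

*(i) If $\gamma_k\varepsilon_k^2$ is bounded, then $u_k\to u^*$.*

*(ii) Under the qualification of order $\beta$, if $\gamma_k\varepsilon_k^{2+\beta}\to0$, then $u_k\to u^*$.*

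*(iii) Under the Slater condition, if $\tau_k=\frac12\varepsilon_k\log\gamma_k\to\tau\in[0,\delta)$, then $u_k\to u^*_\tau$.*

*(iv) Under the Slater condition, if $\operatorname{ess\,inf}r(u^*)=0$, then $u_k\to u^*$ if and only if $\varepsilon_k\log\gamma_k\to0$.*

*The controls converge strongly in $L^2(D)$, and hence the states converge in $L^\infty_{\mathbb P}(\Omega;H^2(D))$.*

*(v) In case (iii), let Assumption 3.3 hold as well. Then $(\mu_k)$ is bounded in the space $\mathcal M(\overline\Xi)$ of Radon measures, and so has weak\* convergent subsequences. Along any subsequence with $\mu_k\rightharpoonup^*\rho$, we have $\eta_k\rightharpoonup\eta$ and $\Lambda_k\rightharpoonup-\alpha u^*_\tau-\eta$ in $L^2(D)$, where*

$$(\nabla j(u^*_\tau)+\eta,\varphi)=\int_{\overline\Xi}S\varphi\,d\rho\quad\text{for all }\varphi\in L^2(D),\tag{3.2}$$

$$\eta\in\mathcal N_{\mathcal U_{ad}}(u^*_\tau),\qquad\rho\ge0,\qquad\int_{\overline\Xi}|r(u^*_\tau)-\tau|\,d\rho=0.\tag{3.3}$$

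Parts (iii) and (v) with $\tau=0$ contain the conclusions of [1, Theorem 3.4]. We prove the theorem in five lemmas.

**Lemma 3.5.** *Parts (i) and (ii) hold.*

*Proof.* Comparing the penalized costs of $u^\gamma$ and $u^*$ gives

$$\frac\gamma2\int(r^\gamma)_-^2\le V+|D|\Phi(0)\le V+\frac12|D|\gamma\varepsilon^2 .$$

Thus $(r_k)_-\to0$ in $L^2_\pi(\Xi)$. By Lemma 2.3 it remains to prove that $\limsup j(u_k)\le j(u^*)$. If $\varepsilon_k=0$, the same comparison gives $j(u_k)\le j(u^*)$, so we may assume $\varepsilon_k>0$.

Put $G=g_1^2/2$, so that $\Phi(s)=\gamma\varepsilon^2G(s/\varepsilon)$, and define

$$Q(t)=\inf_{w\in\mathcal U_{ad}}\int G\big(r(w)/t\big)\in[0,\infty),\qquad t>0.$$

For $t\ge\varepsilon$ and $w\in\mathcal U_{ad}$, the control $w'=u^*+(\varepsilon/t)(w-u^*)$ is admissible and satisfies

$$r(w')/\varepsilon\ge r(w)/t,\qquad j(w')\le j(u^*)+V\varepsilon/t.$$

Since $G$ decreases, the first inequality shows that $Q$ is nondecreasing. The penalty at $u^\gamma$ is at least $\gamma\varepsilon^2Q(\varepsilon)$. Comparing $u^\gamma$ with $w'$ and taking the infimum over $w$ therefore yields

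$$j(u^\gamma)-j(u^*)\le V\varepsilon/t+\gamma\varepsilon^2\big(Q(t)-Q(\varepsilon)\big),\qquad t\ge\varepsilon.\tag{3.4}$$

For (i), take $t=\sqrt{\varepsilon_k}$. The monotone function $Q$ has a finite limit at zero, so $Q(\sqrt{\varepsilon_k})-Q(\varepsilon_k)\to0$. The right side of (3.4) then tends to zero.

For (ii), the qualification implies $r(v)>0$ a.e., and

$$Q(t)\le\frac12\int\mathrm e^{-2r(v)/t}=\frac12\int_0^\infty\mathrm e^{-s}\,\pi\big(r(v)\le st/2\big)\,ds\le Ct^\beta .$$

With $t=K\varepsilon_k$, (3.4) gives $\limsup j(u_k)\le j(u^*)+V/K$ for every $K\ge1$. ∎

**Lemma 3.6.** *If $w\in\mathcal U_{ad}$ and $r(w)\ge s$ for a constant $s$, then*

$$j(u^\gamma)+\frac\alpha2\|u^\gamma-w\|^2+(s-\tau_\gamma)\int\mu^\gamma+\int\mu^\gamma|r^\gamma-\tau_\gamma|\le j(w)+2|D|\varepsilon^2.\tag{3.5}$$

*Proof.* By (3.1),

$$(\nabla j(u^\gamma),w-u^\gamma)\ge\int\mu^\gamma\big(r(w)-r^\gamma\big)\ge\int\mu^\gamma(s-r^\gamma).$$

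Insert this in (2.3) and write $s-r^\gamma=(s-\tau_\gamma)+|r^\gamma-\tau_\gamma|-2(r^\gamma-\tau_\gamma)_+$. By Lemma 3.1(c), $\mu^\gamma(r^\gamma-\tau_\gamma)_+\le\varepsilon^2$ pointwise. ∎

**Lemma 3.7.** *Part (iii) holds. In that case $\int\mu_k$ is bounded and $\int\mu_k|r_k-\tau_k|\to0$.*

*Proof.* Taking $w=v$ and $s=\delta$ in (3.5) gives

$$(\delta-\tau_\gamma)\int\mu^\gamma\le V+2|D|\varepsilon^2.\tag{3.6}$$

Hence $\int\mu_k\le M$ for some $M$.

We claim that $m_k(s)\to\infty$ for every $s<\tau$. For $s<0$ this follows from Lemma 3.1(a). For $0\le s<\tau$ we have $\varepsilon_k>0$ eventually, and Lemma 3.1(b) gives $m_k(s)\ge\frac14\varepsilon_k\mathrm e^{2(\tau_k-s)/\varepsilon_k}\to\infty$. Consequently $\pi(r_k\le s)\le M/m_k(s)\to0$, which means that $(\tau-r_k)_+\to0$ in measure.

Taking $w=u^*_\tau$ and $s=\tau$ in (3.5) gives

$$j(u_k)+\int\mu_k|r_k-\tau_k|\le j(u^*_\tau)+M|\tau_k-\tau|+2|D|\varepsilon_k^2 .$$

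Lemma 2.3 now yields $u_k\to u^*_\tau$. Then $j(u_k)\to j(u^*_\tau)$, so the integral tends to zero. ∎

**Lemma 3.8.** *Part (iv) holds.*

*Proof.* Sufficiency is (iii) with $\tau=0$. For necessity, suppose that $u_k\to u^*$, while $\tau_k\ge s$ along a subsequence for some $s\in(0,\delta]$. The number $c=\pi(r(u^*)<s/4)$ is positive. Since $r_k\to r(u^*)$ in $L^\infty_\pi(\Xi)$, we have $\pi(r_k\le s/2)\ge c$ for large $k$. Comparing the penalized costs of $u_k$ and $v$, we obtain

$$c\,\Phi_k(s/2)\le V+|D|\,\Phi_k(s).$$

Along the subsequence, Lemma 3.1(b) gives

$$\Phi_k(s/2)\ge\tfrac18\varepsilon_k^2\mathrm e^{s/\varepsilon_k}\to\infty,\qquad\Phi_k(s)/\Phi_k(s/2)\le4\mathrm e^{-s/\varepsilon_k}\to0.$$

Dividing by $\Phi_k(s/2)$ leads to $c\le0$, a contradiction. ∎

**Lemma 3.9.** *Part (v) holds.*

*Proof.* Boundedness was shown in Lemma 3.7, and the passage to the limit follows [1, 5]. Let $\mu_k\rightharpoonup^*\rho$, so that $\rho\ge0$. Each $S\varphi$ is continuous on $\overline\Xi$, so $(S^*\mu_k,\varphi)\to\int S\varphi\,d\rho$. Also $\nabla j(u_k)\to\nabla j(u^*_\tau)$. Thus (3.1) gives the weak convergence of $\eta_k$ and $\Lambda_k$, together with (3.2).

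For $w\in\mathcal U_{ad}$, the inequality $(\eta_k,w-u_k)\le0$ passes to the limit because $u_k$ converges strongly. Finally, $|r_k-\tau_k|\to|r(u^*_\tau)-\tau|$ uniformly on $\overline\Xi$. The last claim of Lemma 3.7 then completes (3.3). ∎

Lemmas 3.5–3.9 together prove Theorem 3.4.

## 4. Error estimates and practical choice of the parameters

### 4.1. Regularity and random field parametrization

In this section Assumptions 2.1 and 2.2 and the Slater condition are in force, with $\delta\le1$.

**Assumption 4.1 (Spatial regularity).** There are $p\in[2,\infty]$ and $L\ge1$ such that every $u\in\mathcal U_{ad}$ satisfies, almost surely,

$$\|r(u)\|_{H^2(D)}\le L,\qquad\|\nabla\cdot(A\nabla r(u))\|_{L^p(D)}\le L.$$

This holds with $p=2$ whenever $\psi\in L^\infty_{\mathbb P}(\Omega;H^2(D))$. It holds with $p=\infty$ for box constraints on the control, $B=I$, bounded $f$, and $\psi$ bounded in $W^{2,\infty}(D)$ uniformly in $\omega$.

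**Assumption 4.2 (Finite noise).** We have $\Omega=[0,1]^n$ with $n\ge0$, and $\mathbb P$ has a density bounded below by $L^{-n}$. For all $u\in\mathcal U_{ad}$ and $\xi,\xi'\in\Omega$,

$$\|r(u)(\xi,\cdot)-r(u)(\xi',\cdot)\|_{C(\overline D)}\le L|\xi-\xi'|_\infty .$$

We set

$$\kappa_0=\frac d{2-d/p},\qquad\kappa=n+\kappa_0,\qquad h=\gamma^{-1/(1+\kappa)},\qquad\nu=\|(r^\gamma)_-\|_{L^\infty_\pi(\Xi)}.$$

Thus $\nu$ is the maximal constraint violation. For $p=\infty$ we have $h=\gamma^{-2/(2n+d+2)}$.

### 4.2. Rates and feasibility

**Theorem 4.3.** *Let Assumption 4.1 hold. There is a constant $C$, depending only on $D,p,L,\underline A,\overline A,\alpha,\delta$ and $V$, with the following properties for all $\gamma\ge\mathrm e^2$ and $0\le\varepsilon\le\delta/\log\gamma$.*

*(i) On any probability space, $j(u^\gamma)\le j(u^*)+C\varepsilon\log\gamma$. If $\varepsilon>0$, then*
$$\mathbb P\Big(\min_{\overline D}r^\gamma\le0\Big)\le\frac C{\gamma\,\varepsilon^{1+\kappa_0}}.$$

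*(ii) Under Assumption 4.2, we have $\nu\le Ch$ and*
$$\|u^\gamma-u^*\|^2+|j(u^\gamma)-j(u^*)|\le C\,(h+\varepsilon\log\gamma).\tag{4.1}$$

*(iii) Under Assumption 4.2, if $\varepsilon\ge Ch$, then $r^\gamma>0$ on $\Omega\times\overline D$. In particular, $u^\gamma$ is feasible for (1.1).*

The proof uses the fact that a small slack at one point forces a small slack on a ball. Write $R(\omega)=\min_{\overline D}r^\gamma(\omega,\cdot)$.

**Lemma 4.4.** *There is $c_0>0$, depending only on the data listed in Theorem 4.3, such that almost surely on $\{R\le\delta/2\}$,*

$$\big|\{x\in D:r^\gamma(\omega,x)\le R(\omega)+t\}\big|\ge c_0t^{\kappa_0}\qquad\text{for all }0<t\le1.$$

*Proof.* Fix $\omega$ with $R(\omega)\le\delta/2$ and a minimum point $x_0$. On $\partial D$ we have $r^\gamma=r(v)\ge\delta$. The slack is bounded in $C^{0,1/2}(\overline D)$, so the ball $\mathbb B_{4\varrho_0}(x_0)$ lies in $D$ for some $\varrho_0=\varrho_0(D,L,\delta)>0$.

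We use the inhomogeneous Harnack inequality [9, Theorems 8.17 and 8.18]. For $d\le3$, a nonnegative weak solution of $-\nabla\cdot(A\nabla w)=F$ in a ball $\mathbb B_{4\varrho}$ satisfies

$$\sup_{\mathbb B_\varrho}w\le C(d,\underline A,\overline A)\Big(\inf_{\mathbb B_\varrho}w+\varrho^{2-d/2}\|F\|_{L^2(\mathbb B_{4\varrho})}\Big).$$

The case $d=1$ follows from $d=2$ by adding a dummy variable.

Apply this to $w=r^\gamma-R$, which vanishes at $x_0$. By Hölder's inequality and Assumption 4.1, $w\le C_1\varrho^{2-d/p}$ on $\mathbb B_\varrho(x_0)$ for all $\varrho\le\varrho_0$. The set in the lemma therefore contains the ball of radius $\min\{\varrho_0,(t/C_1)^{\kappa_0/d}\}$ about $x_0$. ∎

*Proof of Theorem 4.3.* The hypotheses imply $\tau_\gamma\le\delta/2$ and $\varepsilon\le\delta/2$. By (3.6), $\int\mu^\gamma\le M:=2(V+|D|)/\delta$. Taking $w=u^*$ and $s=0$ in (3.5) gives

$$j(u^\gamma)-j(u^*)+\tfrac\alpha2\|u^\gamma-u^*\|^2\le M\tau_\gamma+2|D|\varepsilon^2\le(M+|D|)\,\varepsilon\log\gamma.\tag{4.2}$$

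Lemma 4.4, Fubini's theorem and the monotonicity of $m$ give

$$c_0\,t^{\kappa_0}\,m(s+t)\,\mathbb P(R\le s)\le M\qquad\text{for }s\le\delta/2,\ 0<t\le1.\tag{4.3}$$

Choose $s=0$ and $t=\varepsilon$, and use $m(\varepsilon)\ge\gamma\varepsilon/(4\mathrm e^2)$. Together with (4.2), this proves (i).

Now let Assumption 4.2 hold. The function $R$ is $L$-Lipschitz and attains its minimum $R_0$ at some $\xi_0$. For $t\le1$, the set $\{\xi\in\Omega:|\xi-\xi_0|_\infty\le t/L\}$ has volume at least $(t/L)^n$. Hence $\mathbb P(R\le R_0+t)\ge(t/L^2)^n$. If $R_0\le0$, then (4.3) with $s=R_0+t$ becomes

$$t^\kappa\,m(R_0+2t)\le ML^{2n}/c_0\qquad\text{for }0<t\le\delta/2.\tag{4.4}$$

Suppose $\nu>0$, so that $R_0=-\nu$. The Sobolev embedding gives $\nu\le C_DL$. Take $t=c_1\nu$ with $c_1=\min\{1/4,\delta/(2C_DL)\}$. Then $R_0+2t\le-2t$, and $m(R_0+2t)\ge\gamma t$ by Lemma 3.1(a). Since $n\le1+\kappa$, (4.4) yields

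$$c_1\nu\le L^2\max\{1,M/c_0\}\,h .$$

The control $(\delta u^\gamma+\nu v)/(\delta+\nu)$ is feasible. By convexity, $j(u^*)\le j(u^\gamma)+V\nu/\delta$. Combining this with (4.2) proves (ii).

Finally, suppose $R_0\le0$ and $\varepsilon>0$. Take $t=\varepsilon$ in (4.4), and use $m(R_0+2\varepsilon)\ge m(2\varepsilon)\ge\gamma\varepsilon/(4\mathrm e^4)$. This gives $\varepsilon\le L^2\max\{1,4\mathrm e^4M/c_0\}\,h$. Any larger $\varepsilon$ forces $R_0>0$, which is (iii). ∎

### 4.3. Choice of the parameters

Theorem 4.3 suggests fixing $\varepsilon$ first and setting $\gamma=(C/\varepsilon)^{1+\kappa}$. For $\varepsilon$ small enough that the theorem applies, $u^\gamma$ is then feasible and

$$\|u^\gamma-u^*\|^2\le\varepsilon+C(1+\kappa)\,\varepsilon\log(C/\varepsilon).$$

For fixed data constants and a given accuracy, the width $\varepsilon$ thus has to decrease only like $1/(n\log n)$ as the number of random variables grows.

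The large value of $\gamma$ does not enter the following bound on the curvature at the solution. Lemma 3.1(d) gives $\Phi''\le2m/\varepsilon$, so the Hessian of the penalty at $u^\gamma$ has norm at most $2M\|S\|^2_{L^2\to L^\infty}/\varepsilon$.

## 5. Examples showing sharpness

All examples have $A=1$, $f=0$, $T=0$, $y_d=0$ and $\alpha=1$. They satisfy Assumptions 2.1, 2.2 and 3.3, and their obstacles are strictly negative on $\partial D$, as required in [1].

### 5.1. One-dimensional problem without a Slater point

**Proposition 5.1.** *Let $\gamma_k\to\infty$ and $\varepsilon_k\to0$. If $\gamma_k\varepsilon_k^2$ is unbounded, there is a feasible problem with $u_k\not\to u^*$. If $\gamma_k\varepsilon_k^{2+\beta}\not\to0$, there is such a problem that satisfies the qualification of order $\beta$.*

*Proof.* Let $D=(0,1)$, $\Omega=[0,1]$ and $B(\omega)u=\omega u$. Let $\mathcal U_{ad}$ consist of the constant functions with values in $[0,1]$. Put $I=[1/3,2/3]$ and $\psi=-\operatorname{dist}(x,I)$. With $w(x)=x(1-x)/2$,

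$$r(u)=u\,\omega\,w(x)+\operatorname{dist}(x,I),\qquad j(u)=u^2/2,\qquad u^*=0.$$

The derivative of the penalized cost is $u-\int\omega w\,m(r(u))$. For $x\in I$ and $\omega\le\varepsilon$ we have $w\ge1/9$ and $r(u)\le\varepsilon$, so $m(r(u))\ge\gamma\varepsilon/(4\mathrm e^2)$. It follows that, with an absolute constant $c>0$,

$$u^\gamma\ge\min\big\{1,\ c\,\gamma\varepsilon\,\mathbb E[\omega\mathbf 1_{\{\omega\le\varepsilon\}}]\big\}.\tag{5.1}$$

For the first claim, choose increasing indices $k_i$, $i\ge1$, with $\gamma_{k_i}\varepsilon_{k_i}^2\ge4^i$ and with distinct $\varepsilon_{k_i}\le1$. Let $\mathbb P$ give mass $2^{-i}$ to the point $\varepsilon_{k_i}$. Then (5.1) gives $u_{k_i}=1$ for large $i$.

For the second claim, let $\mathbb P([0,t])=t^\beta$. Since $r(1)\ge\omega/9$, the qualification of order $\beta$ holds with $v=1$. The expectation in (5.1) equals $\beta\varepsilon^{1+\beta}/(1+\beta)$ for $\varepsilon\le1$, so $u_k\not\to0$. ∎

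### 5.2. The worst-case error in both parameters

The remaining examples share one construction. Let $D=(-3,3)^d$, and let $\mathbb P$ be uniform on $[0,1]^n$. Fix orthonormal $\varphi_1,\varphi_2\in L^2(D)$ and set

$$\mathcal U_{ad}=\{a\varphi_1+b\varphi_2:|a|,|b|\le2\}.$$

Given $W_1,W_2\in C_c^\infty(D)$ and a continuous function $z\ge0$ on $\overline\Xi$, define

$$Bu=-(u,\varphi_1)\Delta W_1-(u,\varphi_2)\Delta W_2,\qquad\psi=W_1-z.$$

Identifying $u$ with $(a,b)$, we obtain

$$j=\tfrac12(a^2+b^2),\qquad V=4,\qquad r=z+(a-1)W_1+bW_2 .$$

If $u^\gamma=(a,b)$ lies in the open square $(-2,2)^2$, then (3.1) gives

$$a=\int W_1\mu^\gamma,\qquad b=\int W_2\mu^\gamma.\tag{5.2}$$

**Proposition 5.2.** *Fix $d\le3$, $n\ge0$ and $p\in[2,\infty]$. There are $L$ and $\gamma_0$ with the following property. For all $\gamma\ge\gamma_0$ and $0\le\varepsilon\le1/\log\gamma$, some problem of the above form satisfies Assumptions 4.1 and 4.2 with this $L$, satisfies the Slater condition with $\delta=1$, and has*

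$$\|u^\gamma-u^*\|\ge\tfrac1{64}\max\{h,\varepsilon\log\gamma\}^{1/2}.$$

Thus the control estimate in (4.1), including its logarithm, is optimal over a class of problems with fixed constants.

*Proof.* The example has two contact regions. We show that the penalized problem gives too little weight to the smaller one.

Let $\mathbb B^i_s$, $i=1,2$, be the open balls of radius $s$ about $x^{(1)}=(\frac32,0,\dots,0)$ and $x^{(2)}=-x^{(1)}$. Fix smooth functions with values in $[0,1]$ as follows:

- $w_i$ has compact support in $\mathbb B_1^i$ and equals $1$ on $\mathbb B^i_{1/2}$;
- $z_0$ vanishes on $\mathbb B^1_{1/4}\cup\mathbb B^2_{1/4}$ and equals $1$ outside $\mathbb B^1_{1/2}\cup\mathbb B^2_{1/2}$;
- $\chi$ vanishes at the origin and equals $1$ outside the open unit ball.

Put $\sigma=\frac1{16}\max\{h,\varepsilon\log\gamma\}^{1/2}$, $\varrho=h^{\kappa_0/d}$ and $q(x)=h\,\chi((x-x^{(2)})/\varrho)$. Define

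$$z=z_0+w_2\,(|\xi|_1+q),\qquad W_1=w_1+2w_2,\qquad W_2=\sigma(w_1-2w_2).$$

Since $h\varrho^{d/p-2}=1$, the function $q$ is bounded in $W^{2,p}(D)$ uniformly in $\gamma$. Assumptions 4.1 and 4.2 therefore hold with $L$ independent of $\gamma$ and $\varepsilon$. The slack is

$$r=z+\ell_1w_1+\ell_2w_2,\qquad\ell_1=a-1+\sigma b,\qquad\ell_2=2(a-1-\sigma b).$$

Feasibility is equivalent to $\ell_1,\ell_2\ge0$, that is, to $a\ge1+\sigma|b|$. Hence $u^*=(1,0)$, and $(2,0)$ is a Slater point with $\delta=1$.

Suppose that $u^\gamma=(a,b)$ satisfies $\|u^\gamma-u^*\|\le\sigma/4$. With $M_i=\int w_i\mu^\gamma$, (5.2) reads $a=M_1+2M_2$ and $b/\sigma=M_1-2M_2$. Since $|a-1|\le1/4$ and $|b|/\sigma\le1/4$, we get

$$M_1\le1,\qquad M_2\ge\tfrac18,\qquad\ell_2=2\ell_1-4\sigma b\ge2\ell_1-\sigma^2.\tag{5.3}$$

On $\Omega\times\mathbb B^1_{1/4}$ the slack equals $\ell_1$, so $m(\ell_1)\le C_2:=1/|\mathbb B^1_{1/4}|$. We now show that $M_2<1/8$ for all large $\gamma$, uniformly in $\varepsilon$.

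*Case 1: $\varepsilon\log\gamma\ge h$.* Put $\lambda=\log(\gamma\varepsilon)$. Since $\kappa\ge1/2$, we have $\gamma\varepsilon\ge\gamma^{1/3}/\log\gamma$. For large $\gamma$ it follows that $\frac14\log\gamma\le\lambda\le\log\gamma$, and therefore $64\sigma^2\le\varepsilon\lambda\le1$.

By Lemma 3.1(b), $m(\frac7{16}\varepsilon\lambda)\ge\frac14\mathrm e^{\lambda/8}>C_2$. Thus $\ell_1\ge\frac7{16}\varepsilon\lambda$, and (5.3) gives $\ell_2\ge\frac34\varepsilon\lambda$. On $\Omega\times\mathbb B^2_1$ we then have $r^\gamma\ge\min\{1,\ell_2\}\ge\frac34\varepsilon\lambda$. A second use of Lemma 3.1(b) gives

$$M_2\le|D|\mathrm e^{-\lambda/2}\le|D|\gamma^{-1/8}.$$

*Case 2: $\varepsilon\log\gamma<h$.* Here $\sigma^2=2^{-8}h$. Lemma 3.1(a) gives $\ell_1\ge-2C_2/\gamma$. Since $\gamma h\to\infty$, (5.3) gives $\ell_2\ge-2^{-7}h$ for large $\gamma$. Hence $r^\gamma\ge z-2^{-7}h$ on $\Omega\times\mathbb B^2_1$.

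Where $z\ge h$ in this set, we have $r^\gamma\ge h/2\ge\tau_\gamma$, and so $\mu^\gamma\le\varepsilon$. Where $z<h$, we have $z_0<1$ and thus $w_2=1$. This forces $|\xi|_1<h$ and $|x-x^{(2)}|<\varrho$. The latter region has measure at most $8h^\kappa$, and on it $\mu^\gamma\le\gamma(2^{-7}h+\varepsilon)$. Using $\gamma h^{1+\kappa}=1$, we conclude that

$$M_2\le\frac1{16}+\frac{8+|D|}{\log\gamma}.$$

In both cases (5.3) fails for large $\gamma$. Hence $\|u^\gamma-u^*\|>\sigma/4$. ∎

### 5.3. A fixed problem for all smoothing rules

The problem in Proposition 5.2 depends on $\gamma$ and $\varepsilon$. For $p=\infty$, a single problem already shows that the exponents and the feasibility threshold are sharp.

**Proposition 5.3.** *Fix $d\le3$ and $n\ge0$, and let $p=\infty$, so that $\kappa=n+d/2$. There is a problem satisfying the Slater condition and Assumptions 4.1 and 4.2 such that, for all $\gamma_k\to\infty$ and $0\le\varepsilon_k\to0$,*

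$$\liminf_{k\to\infty}\frac{\|u_k-u^*\|^2}{h_k+\varepsilon_k}>0,\qquad\liminf_{k\to\infty}\frac{\nu_k+\varepsilon_k}{h_k}>0.\tag{5.4}$$

*Proof.* Let $K=[-1,1]^d$, and let $w\in C_c^\infty(D)$ satisfy $0\le w\le1$ and $w=1$ on $K$. In the construction of Section 5.2 take

$$W_1=w,\qquad W_2=x_1w,\qquad z=|\xi|_1+|x|^2+(x_1)_-^2 .$$

Assumptions 4.1 and 4.2 hold with $p=\infty$. The constraint at $(\xi,x)=(0,0)$ requires $a\ge1$, and $(1,0)$ is feasible. So $u^*=(1,0)$ and the constraint is active. The point $(2,0)$ is a Slater point with $\delta=1$.

Suppose that one of the quotients in (5.4) tends to zero along a subsequence, and drop the index $k$. If it is the first, then $u^\gamma\to u^*$, and Theorem 3.4(iv) gives $\tau_\gamma\to0$. If it is the second, then $\varepsilon=o(h)$, so $\tau_\gamma\to0$, and Theorem 3.4(iii) gives $u^\gamma\to u^*$.

In either case $u^\gamma=(a,b)\to(1,0)$, and eventually $r^\gamma\ge1/2\ge\tau_\gamma$ for $x$ outside the interior of $K$. There $\mu^\gamma\le\varepsilon$ and $\Phi(r^\gamma)\le\varepsilon^2$ by Lemma 3.1(c). Write $\int_K$ for integration over $\Omega\times K$. From (5.2) and the identity $\mu^\gamma\partial_{x_1}r^\gamma=-\partial_{x_1}\Phi(r^\gamma)$ we get

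$$\int_K\mu^\gamma=a+\mathcal O(\varepsilon)\to1,\qquad\int_Kx_1\mu^\gamma=b+\mathcal O(\varepsilon),\qquad\int_K\mu^\gamma\partial_{x_1}r^\gamma=\mathcal O(\varepsilon^2).\tag{5.5}$$

On $\Omega\times K$, the function $r^\gamma-|\xi|_1-|x|^2$ is convex in $x$ and independent of $\xi$. If $\bar x$ minimizes $r^\gamma(0,\cdot)$ over $K$, it follows that

$$r^\gamma\ge-\nu+|\xi|_1+|x-\bar x|^2\quad\text{on }\Omega\times K.$$

For any positive $t\ge\nu+\varepsilon$, Lemma 3.1(a) then gives $\mu^\gamma\le\mathrm e\gamma t\exp\big(-(|\xi|_1+|x-\bar x|^2)/t\big)$ there. Integrating, we obtain for every $s>0$

$$\int_K\mu^\gamma\le C\Big(\frac th\Big)^{1+\kappa},\qquad\int_{K\cap\{|x_1|\le s\}}\mu^\gamma\le C\Big(\frac th\Big)^{1+\kappa}\frac s{\sqrt t}.\tag{5.6}$$

If the second quotient tends to zero, we may take $t=o(h)$. Then (5.6) contradicts (5.5). This proves the second inequality in (5.4).

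If the first quotient tends to zero, put $\varrho=\sqrt{h+\varepsilon}$, so that $b=o(\varrho)$. On $K$ we have $\partial_{x_1}r^\gamma=b+3x_1-|x_1|$. Hence (5.5) gives

$$\int_K|x_1|\mu^\gamma=(a+3)b+\mathcal O(\varepsilon)=o(\varrho).$$

By Markov's inequality, for each fixed $\theta>0$,

$$\int_{K\cap\{|x_1|>\theta\varrho\}}\mu^\gamma\to0,\qquad\int_{K\cap\{|x_1|\le\theta\varrho\}}\mu^\gamma\to1.\tag{5.7}$$

After passing to a further subsequence, one of two cases applies.

*Case 1: $\varepsilon\le h$.* By Theorem 4.3(ii), we may take $t$ in (5.6) to be a fixed multiple of $h$. The second integral in (5.7) is then at most $C'\theta$, with $C'$ independent of $\theta$. This is a contradiction for small $\theta$.

*Case 2: $\varepsilon>h$.* Translate the slab $K\cap\{|x_1|\le\varrho\}$ by $3\varrho$ in the direction of $x_1$. Eventually the translate lies in $K$, and $|\partial_{x_1}r^\gamma|\le17\varrho$ along the way. The slack therefore increases by at most $51\varrho^2\le102\varepsilon$. By Lemma 3.1(d), the integral of $\mu^\gamma$ over the translate is at least $\mathrm e^{-204}$ times its integral over the slab. This contradicts (5.7) with $\theta=1$. ∎

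**Remark 5.4.** For this problem no choice of $\varepsilon\to0$ gives a control error $o(\gamma^{-1/(2n+d+2)})$. By (4.1), every choice with $\varepsilon\log\gamma=\mathcal O(h)$ attains the order $\gamma^{-1/(2n+d+2)}$.

If $\varepsilon=o(h)$, the violation $\nu$ has the exact order $h$. In particular, when $n\ge1$, the rule $\varepsilon=c\gamma^{-1/2}$ produces infeasible controls for all large $\gamma$. The wider smoothing $\varepsilon=Ch$ of Theorem 4.3(iii) produces feasible controls, and it loses at most a factor of order $\sqrt{\log\gamma}$ in the control error.
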